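# A Scalar Proof of the Edge-Update Formula for Li et al.'s SimRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** SimRank scores a pair of nodes through the scores of their in-neighbors. For the linear SimRank model of Li et al., on a finite unweighted digraph with damping factor $0<C<1$, Yu, Lin, Zhang and McCann showed that inserting or deleting one edge changes the score matrix by $M+M^T$, where $M$ is an explicit series of outer products. Their proof derives a Sylvester equation for the change, splits its constant term, solves it, and then works through four cases.

We give a shorter, self-contained proof of the same formulas, with two ingredients. (1) An identity for the quadratic form of the old score matrix telescopes along a random walk in the new graph. This gives the series directly, with no matrix equation for the change. (2) One signed calculation gives the coefficients for both insertion and deletion. The formulas for new nodes, and for inserting or deleting several edges with a common end node, follow by substitution.

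## 1 Introduction

SimRank, introduced by Jeh and Widom [2], measures the similarity of two nodes from link structure alone. Computing all scores is expensive, and networks often change a few links at a time. This leads to the following problem.

> **Problem** (Updating all SimRank scores)
> **Given** a digraph, its SimRank matrix $S$, and an edge to insert or delete.
> **Find** $\Delta S=\tilde S-S$, where $\tilde S$ is the SimRank matrix of the new graph.

Li et al. [6] proposed a linear SimRank model and an approximate update method for it. An exact solution for that model was given by Yu, Lin and Zhang [10], and extended by Yu, Lin, Zhang and McCann [11].

The main theorem of [11] is its Theorem 3, with Theorem 4 as the counterpart for deletions. It expresses $\Delta S$ through a single vector $\gamma$, computed from two columns of $S$. The pruning and memory-saving methods of that paper rest on this expression.

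The proof in [11] treats $\Delta S$ as the unknown of a new matrix equation. We show that this equation can be bypassed. Once $S$ is viewed as a quadratic form, it suffices to expand one square and sum one telescoping series.

(Appendix A compares the two proofs, and Appendix B gives an example.)

### 1.1 Main Contributions

All results concern Li et al.'s model. The update formulas are due to [10, 11], and our contribution is their proof.

- We obtain $\Delta S=M+M^T$ from one scalar identity, for any change to the in-edges of one node. The summation adapts a standard device from control theory [1, 4]. (Section 3.2)
- We evaluate $\gamma$ for insertion and deletion together. This proves Theorems 3 and 4 of [11] with no additional hypotheses. (Section 3.3)
- We deduce the three node-insertion formulas, for which [11] uses separate block-matrix arguments. (Section 4)
- We deduce the batch formulas for edges with a common end node. (Section 5)

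## 2 SimRank Background

Let $G=(V,E)$ be an unweighted digraph with $n$ nodes and $m$ edges. Self-loops are allowed. Let $d_a$ be the in-degree of node $a$. The backward transition matrix $Q$ has $[Q]_{a,b}=1/d_a$ if $(b,a)\in E$, and $[Q]_{a,b}=0$ otherwise. For $0<C<1$, Li et al.'s SimRank matrix is defined by

$$S=C\,QSQ^T+(1-C)I. \tag{1}$$

Up to the factor $1-C$, this is also CoSimRank [7].

We recall the usual series for $S$. The rows of $Q$ are nonnegative with sums at most 1, so for every matrix $X$,

$$\|QXQ^T\|_{\max}\le\|X\|_{\max}. \tag{2}$$

Substituting Eq. (1) into itself repeatedly leaves the remainder $C^kQ^kS(Q^T)^k$, which tends to 0 by Eq. (2). Hence

$$S=(1-C)\sum_{k\ge0}C^kQ^k(Q^T)^k. \tag{3}$$

Conversely, this series converges by Eq. (2) and satisfies Eq. (1). Thus $S$ exists, is unique, and is symmetric. The same facts hold in the new graph.

| Symbol | Meaning |
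|---|---|
| $\tilde Q,\ \tilde S$ | transition and SimRank matrices after the update |
| $e_a$ | $a$-th standard basis vector |
| $[X]_{a,\star},\ [X]_{\star,a}$ | row $a$ and column $a$ of $X$ |
| $\lVert X\rVert_{\max}$ | largest absolute value of an entry of $X$ |
| $f(y)$ | $y^TSy$, the quadratic form of the old scores |

*Table 1: Notation*

## 3 Edge Updates on a Fixed Node Set

We first explain where the outer products come from, and then give the proof.

### 3.1 The main idea

A symmetric matrix is determined by its quadratic form, so we work with $f$ in place of $S$.

Changing the in-edges of $j$ changes only row $j$ of $Q$. Therefore $\tilde Q^Ty=Q^Ty$ whenever $y_j=0$, and the quadratic form

$$f(\tilde Q^Ty)-f(Q^Ty)$$

is divisible by $y_j$. The quotient is a linear form, which we write as $2\gamma^Ty$.

Along the walk $x,\ \tilde Q^Tx,\ (\tilde Q^T)^2x,\dots$, each step thus contributes one product of two linear forms in $x$. These products are the terms of $M$.

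### 3.2 Changing the in-edges of one node

**Theorem 1.** *Suppose that only the in-edges of node $j$ change, and write $\tilde Q=Q+e_jh^T$. Put*

$$\gamma=QSh+\tfrac12 f(h)\,e_j. \tag{4}$$

*Then*

$$\Delta S=M+M^T\quad\text{with}\quad M=\sum_{k\ge0}C^{k+1}\tilde Q^k e_j\gamma^T(\tilde Q^T)^k. \tag{5}$$

*Proof.* For every $y\in\mathbb R^n$ we have $\tilde Q^Ty=Q^Ty+y_jh$. Expanding the square gives

$$f(\tilde Q^Ty)-f(Q^Ty)=2y_j\,y^TQSh+y_j^2f(h)=2y_j\,\gamma^Ty.$$

By Eq. (1), $(1-C)\,y^Ty=f(y)-Cf(Q^Ty)$. Therefore

$$(1-C)\,y^Ty=\big[f(y)-Cf(\tilde Q^Ty)\big]+2C\,y_j\,\gamma^Ty. \tag{6}$$

Fix $x\in\mathbb R^n$. Put $y=(\tilde Q^T)^kx$ in Eq. (6), multiply by $C^k$, and sum over $k\ge0$. By Eq. (2) for $\tilde Q$, every term is $O(C^k)$.

The left side sums to $x^T\tilde Sx$, by Eq. (3) for the new graph. The bracket telescopes to $f(x)$. The last term sums to $2x^TMx$, since $y_j=x^T\tilde Q^ke_j$. Hence

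$$x^T\tilde Sx=x^T(S+M+M^T)\,x\qquad\text{for all }x.$$

Both matrices are symmetric, so they are equal. ∎

Theorem 1 reduces each kind of update to finding $h$, the change in row $j$, and substituting it into Eq. (4).

### 3.3 Characterizing $\Delta S$ for an inserted or deleted edge

The next statement is Theorem 3 of [11] when $\sigma=1$, and Theorem 4 of [11] when $\sigma=-1$.

**Theorem 2.** *Let $i,j\in V$. Suppose that an absent edge $(i,j)$ is inserted $(\sigma=1)$, or that a present edge $(i,j)$ is deleted $(\sigma=-1)$. Let $d_j$ be the old in-degree of $j$. Then Eq. (5) holds with the following $\gamma$.*

*(i) If $d_j=0$ or $d_j+\sigma=0$, then*

$$\gamma=\sigma\,Q[S]_{\star,i}+\tfrac12[S]_{i,i}\,e_j. \tag{7}$$

*(ii) If $d_j+\sigma>0$, then, with $t=\sigma/(d_j+\sigma)$,*

$$\gamma=t\Big(Q[S]_{\star,i}-\tfrac1C[S]_{\star,j}+\big(\tfrac{t\lambda}{2}+\tfrac1C-1\big)e_j\Big), \tag{8}$$

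*where*

$$\lambda=[S]_{i,i}+\tfrac1C[S]_{j,j}-2[Q]_{j,\star}[S]_{\star,i}-\tfrac1C+1. \tag{9}$$

*Proof.* (i) Row $j$ changes from $0$ to $e_i^T$, or the reverse. So $h=\sigma e_i$, and Eq. (4) is Eq. (7).

(ii) Let $q=Q^Te_j$. Then $(d_j+\sigma)(q+h)=d_jq+\sigma e_i$, because both sides are the indicator vector of the new in-neighbors of $j$. Thus $h=t(e_i-q)$, and Eq. (4) reads

$$\gamma=t\Big(Q[S]_{\star,i}-QSq+\tfrac t2 f(e_i-q)\,e_j\Big).$$

Column $j$ of Eq. (1) gives

$$QSq=\tfrac1C[S]_{\star,j}-\big(\tfrac1C-1\big)e_j.$$

The $j$-th entry of this vector is $f(q)$. Hence $f(e_i-q)=[S]_{i,i}-2q^T[S]_{\star,i}+f(q)=\lambda$, and Eq. (8) follows. ∎

This completes the proof of the main theorem. For an insertion with $d_j=0$, both parts apply and give the same vector.

(Appendix C gives the cost and accuracy of evaluating Eq. (5).)

**Remark 1.** The rank-one Sylvester equation of [11, Theorem 2] now follows as a consequence. Separating the term $k=0$ in Eq. (5) gives

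$$M=C\tilde QM\tilde Q^T+Ce_j\gamma^T,$$

and Eq. (2) shows that this equation has only one solution.

In [11] the constant term is written $Cuw^T$, where $\tilde Q-Q=uv^T$ and $w=QSv+\frac12f(v)u$. For an edge update $h\ne0$, so $u=ce_j$ and $v=h/c$ for some $c\neq0$. Then $w=\gamma/c$, and the two constant terms agree.

## 4 Edge Updates with New Nodes

Adding an isolated node borders $Q$ with zeros. By Eq. (3), it borders $S$ with zeros and the diagonal entry $1-C$. We may therefore add the new endpoints as isolated nodes and then apply Theorem 2. This yields the closed forms of [11, Section 5].

**Corollary 1.** *Insert an edge $(i,j)$ with $i\ne j$. List new nodes last, with $i$ before $j$.*

*(C1) If $i\in V$ and $j\notin V$, then*

$$\tilde S=\begin{bmatrix}S&CQ[S]_{\star,i}\\ (CQ[S]_{\star,i})^T&C[S]_{i,i}+1-C\end{bmatrix}.$$

*(C2) If $i\notin V$ and $j\in V$, put $t=1/(d_j+1)$ and $\hat Q=Q-te_j[Q]_{j,\star}$. Then*

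$$\tilde S=\operatorname{diag}\big(S+Ct(N+N^T),\ 1-C\big),\qquad N=\sum_{k\ge0}C^k\hat Q^ke_jz^T(\hat Q^T)^k,$$

*where*

$$z=\Big(\tfrac{t}{2C}\big([S]_{j,j}-(1-C)^2\big)+\tfrac{1-C}{C}\Big)e_j-\tfrac1C[S]_{\star,j}.$$

*(C3) If $i,j\notin V$, then $\tilde S=\operatorname{diag}(S,\ 1-C,\ 1-C^2)$.*

*Proof.* We work with the bordered matrices. If $i$ is new, then $[S]_{i,i}=1-C$ and $Q[S]_{\star,i}=0$.

If $j$ is new, it has no out-edge, so $\tilde Qe_j=0$ and $M=Ce_j\gamma^T$. Eq. (7) then gives (C1) and (C3).

In (C2), Eq. (9) gives $\lambda=([S]_{j,j}-(1-C)^2)/C$, so Eq. (8) gives $\gamma=tz$. The vectors $e_j$ and $z$ are supported on $V$. Since row $i$ of $\tilde Q$ is zero, $\tilde Q$ keeps such vectors supported on $V$ and acts on them as its $V\times V$ block $\hat Q$. Hence $M$ is $CtN$ bordered with zeros. ∎

## 5 Batch Updates

Let $A\subseteq V$ have $\delta\ge1$ elements. Suppose that the edges $(i,j)$ with $i\in A$ are all inserted $(\sigma=1)$ or all deleted $(\sigma=-1)$. Put $b=\frac1\delta\sum_{i\in A}e_i$.

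The proof of Theorem 2 applies with $b$ in place of $e_i$:

- If $d_j=0$ or $d_j+\sigma\delta=0$, then $h=\sigma b$, which gives Eq. (7).
- If $d_j+\sigma\delta>0$, then $(d_j+\sigma\delta)(q+h)=d_jq+\sigma\delta b$. So $h=t(b-q)$ with $t=\sigma\delta/(d_j+\sigma\delta)$, which gives Eqs. (8) and (9).

In both cases, $[S]_{\star,i}$ is replaced by $Sb$ and $[S]_{i,i}$ by $f(b)$. New nodes can be added beforehand, as in Section 4.

These are the two (C0) rows of [11, Table 2], with one correction. In the arXiv version, the deletion conditions $d_j=1$ and $d_j>1$ should read $d_j=\delta$ and $d_j>\delta$. Otherwise the formula divides by zero when $d_j=\delta>1$.

## 6 Related Work

### 6.1 Incremental SimRank

The closest work is [10, 11]. The form $M+M^T$, the expression in Eq. (4), and the use of column $j$ of Eq. (1) to eliminate $QSq$ all come from there.

Yu and Wang [12] later gave an exact dynamic method for CoSimRank. As we recall it, their derivation also solves a matrix equation for $\Delta S$, and writes the starting vector in a form equivalent to $\gamma=\frac12(Q+\tilde Q)Sh$.

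For Jeh and Widom's model, which we do not treat, Shao et al. [8] and Jiang et al. [3] maintain sampled random walks, while Wang, Lian and Chen [9] maintain residuals. Our accounts of the methods in [9, 12] are from memory and have not been checked against the full texts.

### 6.2 Updating Other Linear Equations

Kressner, Massei and Robol [5] update solutions of general Sylvester equations. Like [11], they subtract the old equation from the new one and solve a correction equation with a low-rank right-hand side. Zhang, Lofgren and Goel [13] update personalized PageRank by repairing and propagating a local residual.

The summation in Theorem 1 is borrowed from control theory and reinforcement learning. There, the value function of one policy is telescoped along the trajectory of another. This gives the performance difference lemma of Kakade and Langford [4], and its linear-quadratic version in Fazel et al. [1]. In our setting, $f$ plays the role of the old value function. We use the idea but no result from those papers, and we know of no earlier application of it to the SimRank update formula.

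## 7 Conclusions

For Li et al.'s SimRank model, the edge-update theorem of [11] has a two-step proof. (1) Summing the scalar identity (6) gives $\Delta S=M+M^T$. (2) Substituting the change in one row of $Q$ gives $\gamma$. The same steps cover new nodes and batches of insertions or deletions with a common end node. The pruning and memory-saving methods of [11] are applications of the formula, and we have not revisited them.

## Appendix A: Comparison with the Earlier Proof

| Task | In [11, Appendices B.1–B.4] | Here |
|---|---|---|
| Find an equation for $\Delta S$ | Subtract the two SimRank equations and rearrange into Sylvester form | Not needed |
| Obtain the form $M+M^T$ | Regroup a three-term matrix as $uw^T+wu^T$ | Take out the common factor $y_j$ |
| Obtain the series | Apply the solution formula for a general Sylvester equation | Sum Eq. (6) |
| Evaluate $\gamma$ | Four cases, two of them full calculations | Two cases, one of them a full calculation |

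*Table 2: Steps of the two proofs*

The earlier proof is also elementary, and the square expanded in Theorem 1 is the scalar counterpart of its three-term matrix. The saving is that no equation for $\Delta S$ has to be formed, split or solved, and that deletions and new nodes need no separate derivation.

## Appendix B: Example

Let $V=\{1,2,3\}$, $E=\{(1,2),(1,3)\}$ and $C=\frac12$. Then $Q^2=0$, and Eq. (3) gives

$$S=\begin{bmatrix}1/2&0&0\\0&3/4&1/4\\0&1/4&3/4\end{bmatrix}.$$

Insert $(i,j)=(2,3)$. Theorem 2 gives $t=\frac12$, $\lambda=\frac54$ and $\gamma=(0,-\frac14,-\frac3{32})^T$. Since $\tilde Qe_3=0$, we have $M=\frac12e_3\gamma^T$. The scores that change become

$$[\tilde S]_{2,3}=[\tilde S]_{3,2}=\tfrac14-\tfrac18=\tfrac18,\qquad[\tilde S]_{3,3}=\tfrac34-\tfrac3{32}=\tfrac{21}{32}.$$

Eq. (1) for the new graph gives the same values:

$$\tfrac12\cdot\tfrac12\big(\tfrac12+0\big)=\tfrac18,\qquad\tfrac12\cdot\tfrac14\big(\tfrac12+\tfrac34\big)+\tfrac12=\tfrac{21}{32}.$$

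## Appendix C: Algorithm and Analysis

Assume that $S$ is known exactly, and let $K\ge1$. The algorithm Inc-uSR of [11] computes

$$\xi_0=Ce_j,\qquad\eta_0=\gamma,\qquad\xi_{k+1}=C\tilde Q\xi_k,\qquad\eta_{k+1}=\tilde Q\eta_k,$$

and returns $S+M_K+M_K^T$, where $M_K=\sum_{k=0}^K\xi_k\eta_k^T$.

**Accuracy.** By Eq. (5), $M-M_K=C^{K+1}\tilde Q^{K+1}M(\tilde Q^T)^{K+1}$. Adding the transpose gives

$$\tilde S-(S+M_K+M_K^T)=C^{K+1}\tilde Q^{K+1}\,\Delta S\,(\tilde Q^T)^{K+1}.$$

By Eqs. (2) and (3), the entries of $S-(1-C)I$ and of $\tilde S-(1-C)I$ lie in $[0,C]$. Thus $\|\Delta S\|_{\max}\le C$, and every returned score has error at most $C^{K+2}$.

**Complexity.** The vector $\gamma$ and each pair $\xi_k,\eta_k$ take $O(m+n)$ time. Each outer product takes $O(n^2)$ time. The total is $O(Kn^2)$ time and $O(n^2)$ memory, as in [11].
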